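\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,times}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\tN}{\tilde N}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{How Much Independence Is Enough: combination tests and closed testing under limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many combination tests are calibrated for mutually independent $p$-values. We study how far this assumption can be weakened to $r$-wise independence, meaning that any $r$ of the $m$ $p$-values are independent. We first consider the monotone symmetric tests, which form the class covered by the closed testing shortcut of Mogensen and Markussen. For every such test, $r$-wise independence raises the Type I error by at most $C\log m\,(\log r)^{5/2}/\sqrt r$. For a fixed level, large $m$ and $r\le m^{1/4}$, we construct a test in the class whose error rises by at least a constant times $\min(1,\log m/\sqrt r)$, and tends to one if $r=o(\log^2m)$. The class as a whole therefore needs independence of order $(\log m)^{2+o(1)}$. The TMTI$_\infty$ (exact Berk--Jones) test needs far less. At a fixed level $\alpha$, its worst-case Type I error tends to $\alpha$ if $r/\log\log m\to\infty$, and to one if $r\le(1-\epsilon)\log\log m$. The upper bounds carry over to closed testing.
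\end{abstract}

\section{Introduction}

A rule for combining $p$-values must be calibrated against some assumption on their joint distribution. The oldest choice, which goes back to Fisher, is mutual independence. At the other extreme are rules that are valid under arbitrary dependence \citep{VW}, and these pay for their validity with power \citep{CLTW}. Much of the work between the two extremes concerns correlated Gaussian test statistics; see, e.g., \citet{HJ} and \citet{GJW}.

\citet{MM} calibrate their `Too Many, Too Improbable' (TMTI) tests under independence. They also give a closed testing shortcut for a large class of statistics, which contains TMTI$_\infty$ and its truncations. Their simulations with Gaussian data suggest that weak correlation does little harm, and they note that dependent $p$-values can often be filtered. However, correlations only describe pairs, and a filter that inspects pairs can at best deliver pairwise independence. This raises the question of how many $p$-values at a time must be independent for the guarantees of that paper to survive.

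Questions of this kind are studied in the theory of pseudorandomness. The probability that a majority of $r$-wise independent fair bits are ones differs from its value under independence by $O(r^{-1/2})$, and this order is sharp \citep{BGP}. Similar results hold for linear threshold functions \citep{DGJSV} and for intersections of a bounded number of them \citep{DKN}. These results address tests that depend on one sum, or on a few. A combination test may depend on the whole empirical distribution of the $p$-values, at about $\log m$ scales at once. We know of no earlier bound covering all monotone symmetric tests, nor of one giving the right order for TMTI$_\infty$.

In this paper, we answer the question for both. For the whole class of monotone symmetric tests, we determine the worst-case excess Type I error up to a factor of order $(\log r)^{5/2}$, for a fixed level, large $m$ and $r\le m^{1/4}$. The critical order of independence is $(\log m)^{2+o(1)}$. For TMTI$_\infty$ at a fixed level, the critical order is $\log\log m$. The examples behind both lower bounds are exchangeable and have exactly uniform marginals. Finally, we draw the consequences for closed testing.

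Several of our tools are borrowed. Smoothing by a kernel with compactly supported Fourier transform follows \citet{DKN}, and our estimate for characteristic functions is a simple form of one used by \citet{GKM}. Small sample spaces are obtained as in \citet{KM}. The use of quadrature rules to build $r$-wise independent bits comes from \citet{BGP} and \citet{PYY}, and the study of extremes through sojourn times from \citet{Berman}. The proofs are collected in the appendix.

\section{Combination tests and limited independence}

\subsection{Notation and setup}

Let $\bP=(P_1,\dots,P_m)$, $m\ge2$, be $p$-values with order statistics $P_{(1)}\le\dots\le P_{(m)}$. A test is a measurable function $\phi:[0,1]^m\to[0,1]$, giving the probability of rejection. It is \emph{monotone} if it is non-increasing in each coordinate, and \emph{symmetric} if it is invariant under permutations.

\begin{definition}
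Let $r\ge2$. The $p$-values are $r$-wise independent if every subfamily with at most $r$ members is mutually independent. We write $\bP\in\mathcal P_{m,r}$ if, in addition, each $P_i$ is uniform on $[0,1]$.
\end{definition}

Throughout, $\bP'$ denotes $m$ mutually independent uniform variables, and a prime on a statistic means that it is computed from $\bP'$. We write $\bar\Phi$ for the standard normal survival function, and put
\[
N(t)=\#\{i:P_i\le t\},\quad \tN(t)=N(t)-mt,\quad W(t)=\frac{\tN(t)}{\sqrt{mt(1-t)}},\quad s(t)=\min(t,1-t).
\]

\begin{remark}\label{rem:valid}
For monotone tests, an upper bound on the Type I error over $\mathcal P_{m,r}$ extends to all $r$-wise independent $p$-values that are valid, i.e., whose CDFs satisfy $F_i(t)\le t$. Indeed, draw $U_i$ uniformly from $[F_i(P_i-),F_i(P_i)]$, using independent randomness for each $i$. Then $U_i\le P_i$ and $(U_i)\in\mathcal P_{m,r}$.
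\end{remark}

\subsection{The shortcut class and the TMTI statistic}

The shortcut of \citet{MM} applies to statistics $h(F_{(1)}(p_{(1)}),\dots,F_{(m)}(p_{(m)}))$ under their conditions (C1)--(C3): the functions $h$ and $F_{(i)}$ are non-decreasing, and $F_{(i)}\ge F_{(i+1)}$. Rejecting for small values gives a monotone symmetric test. Conversely, every non-randomized monotone symmetric test $\phi$ arises in this way, with $h=1-\phi$ and each $F_{(i)}$ the identity.

Let $B_t(i)=\PP(\operatorname{Bin}(m,t)\ge i)$. For $p$-values in $(0,1)$, the TMTI$_\infty$ statistic is
\begin{equation}\label{eq:Z}
Z=\min_{1\le i\le m}B_{P_{(i)}}(i)=\min_{0<t<1}B_t(N(t)).
\end{equation}
This is the one-sided exact statistic of \citet{BJ}. The level $\alpha$ test rejects when $Z\le x_m$, where $\PP(Z'\le x_m)=\alpha$. By Theorem 4.1 of \citet{MNS}, proved independently by \citet{GF},
\begin{equation}\label{eq:limit}
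\PP\Big(Z'\le\frac{y}{2\log m\,\log\log m}\Big)\longrightarrow1-e^{-y}\qquad\text{for every }y>0.
\end{equation}

\section{The level of monotone symmetric tests}

\subsection{A bound for the whole class}

The distribution of the order statistics under $\mathcal P_{m,r}$ can be singular with respect to their distribution under independence, even for $r=m-1$. Nevertheless, the two can be compared on the variance-stabilizing scale.

\begin{lemma}\label{lem:coupling}
There are absolute constants $c_0>0$ and $C\ge1$ with the following property. Let $2\le r\le m$ satisfy $\log m\,(\log r)^{5/2}\le c_0\sqrt r$, and put
\[
\eta=C(\log r)^{5/2}\sqrt{\frac{\log m}{rm}}.
\]
Every $\bP\in\mathcal P_{m,r}$ can be coupled with $\bP'$ so that, with probability at least $1-C/r$,
\[
\arcsin\sqrt{P_{(i)}}\ \ge\ \arcsin\sqrt{P'_{(i)}}-\eta\qquad\text{for all }i.
\]
\end{lemma}

A shift by $\eta$ changes the distribution of an independent sample by $O(\eta\sqrt{m\log m})$ in total variation. This leads to our first main result.

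\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $m,r\ge2$, all $\bP\in\mathcal P_{m,r}$ and all monotone symmetric tests $\phi$,
\[
|\E\phi(\bP)-\E\phi(\bP')|\le C\,\frac{\log m\,(\log r)^{5/2}}{\sqrt r}.
\]
\end{theorem}

\subsection{A nearly matching example}

Since there are about $\log m$ scales, one might expect independence of order $\log m$ to suffice. It does not. The reason is that a sum of standardized counts over all scales has much monotonicity to spare. One can add to it a sizeable non-monotone term, which looks for a pattern in the fine structure of the sample, and the total remains monotone.

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there are $c_\alpha>0$ and $m_\alpha$ such that the following holds. If $m\ge m_\alpha$ and $2\le r\le m^{1/4}$, there are a non-randomized monotone symmetric test $\phi$ and an exchangeable $\bP\in\mathcal P_{m,r}$ with
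\[
\E\phi(\bP')\le\alpha\qquad\text{and}\qquad\E\phi(\bP)\ge\alpha+c_\alpha\min\Big(1,\frac{\log m}{\sqrt r}\Big).
\]
Moreover, $\E\phi(\bP)\to1$ if $m\to\infty$ and $r=o(\log^2m)$.
\end{theorem}

Thus all tests in the class keep their level asymptotically when $r$ grows faster than $\log^2m\,(\log\log m)^5$, and some lose it completely when $r=o(\log^2m)$.

\begin{remark}
Theorem \ref{thm:upper} needs both assumptions on $\phi$. Let $P_1,\dots,P_{m-1}$ be independent and uniform, and choose $P_m$ to make the sum an integer. Then $\bP\in\mathcal P_{m,m-1}$, and the symmetric test that rejects integer sums goes from size zero to size one.

For a monotone example, let $r=\lfloor m/100\rfloor$. By \eqref{eq:code} below, there is $\bP\in\mathcal P_{m,r}$ for which the set $\{i:P_i\le1/2\}$ has at most $e^{0.06m}$ possible values. Reject if one of these sets has at least $m/3$ members, all with $p_i\le1/2$. Under independence the size is at most $e^{0.06m}2^{-m/3}\to0$. Under $\bP$ it tends to one, by Chebyshev's inequality.
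\end{remark}

\section{The level of TMTI$_\infty$}

Particular tests can need much less independence than the class as a whole. The rank truncated TMTI test with $K=1$ is the \v Sid\'ak test. By the Bonferroni inequalities, its size on $\mathcal P_{m,r}$ is within $|\log(1-\alpha)|^r/r!$ of $\alpha$, whatever $m$ is. The untruncated test lies between this case and that of Theorem \ref{thm:lower}. Define its worst-case size by
\[
\alpha_{m,r}=\sup_{\bP\in\mathcal P_{m,r}}\PP(Z\le x_m).
\]

\begin{theorem}\label{thm:tmti}
Fix $\alpha\in(0,1)$, and let $m\to\infty$ with $r=r_m\ge2$.
\begin{enumerate}
\item[(i)] If $r\le(1-\epsilon)\log\log m$ for a fixed $\epsilon\in(0,1)$, then $\alpha_{m,r}\to1$. This remains true if the supremum is restricted to exchangeable $\bP$.
\item[(ii)] If $r/\log\log m\to\infty$, then $\alpha_{m,r}\to\alpha$.
\end{enumerate}
\end{theorem}

In particular, TMTI$_\infty$ can reject a true global null hypothesis with probability tending to one although the $p$-values are pairwise independent. Outside Gaussian models, small correlations are therefore not enough to justify its calibration.

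\section{Closed testing and strong FWER control}

A Closed Testing Procedure \citep{MPG} rejects an intersection hypothesis when the local tests of its index set and of all supersets reject. Call it an \emph{error} if the procedure rejects any true intersection hypothesis. When no error occurs, all confidence sets of \citet{GS} cover. Hence all $k$-FWER statements derived from them are correct, simultaneously in $k$.

\begin{corollary}\label{cor:ctp}
Consider $m$ hypotheses, and suppose that the $p$-values of the true ones are valid and $r$-wise independent. If every local test is monotone, symmetric and of level $\alpha$ under independence, then
\[
\PP(\text{error})\le\alpha+C\log m\,(\log r)^{5/2}/\sqrt r.
\]
If every local test is TMTI$_\infty$ at a fixed level $\alpha$, and $r/\log\log m\to\infty$ as $m\to\infty$, then $\PP(\text{error})\le\alpha+o(1)$.
\end{corollary}

The local tests may differ between intersections, so the first bound includes the mixture strategies of \citet{MM}. No algorithm or critical value has to be changed. Conversely, a false rejection by the local test of the global null is itself an error, so Theorems \ref{thm:lower} and \ref{thm:tmti}(i) also give lower bounds for closed testing.

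\section{Conclusion}

We have shown that, for asymptotic control of a fixed level, mutual independence can be weakened to independence of order $(\log m)^{2+o(1)}$ for all monotone symmetric tests, and that the exponent $2$ cannot be lowered. For TMTI$_\infty$, any order growing faster than $\log\log m$ is enough, while the order $(1-\epsilon)\log\log m$ allows complete failure.

Two gaps remain. One is the power of $\log r$ between Theorems \ref{thm:upper} and \ref{thm:lower}. The other is the limit of $\alpha_{m,r}$ when $r/\log\log m$ converges to a point of $[1,\infty)$. Our constants are not optimized, and the results describe orders of growth rather than numerical corrections for a given $m$.

\appendix
\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line. They are absolute until the proof of Theorem \ref{thm:tmti}, where they may depend on the fixed parameters. We repeatedly use that a polynomial of degree at most $r$ in sums of the form $\sum_if(P_i)$ has the same expectation under $\bP\in\mathcal P_{m,r}$ as under $\bP'$.

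\subsection{Two auxiliary lemmas}

\begin{lemma}\label{lem:max}
Let $\bP\in\mathcal P_{m,r}$, let $p$ be even with $4\le p\le r$, and let $[t_0,t_1]\subseteq[0,1]$. With $n=m(t_1-t_0)$,
\[
\Big\|\sup_{t_0\le t\le t_1}|\tN(t)-\tN(t_0)|\Big\|_p\le C(\sqrt{pn}+p).
\]
Hence the supremum exceeds $eC(\sqrt{pn}+p)$ with probability at most $e^{-p}$.
\end{lemma}

\begin{proof}
Let $M_i$ be the largest absolute increment of $\tN$ over the $2^i$ equal parts of $[t_0,t_1]$. Each increment has the $p$th moment of a centered binomial variable, so Bernstein's inequality gives $\|M_i\|_p\le C2^{i/4}(\sqrt{pn2^{-i}}+p)$. Let $i^*$ be the least $i\ge0$ with $n2^{-i}\le p$. For $1\le i\le i^*$ the last bound is at most $C2^{-i/4}\sqrt{pn}$. Since $N$ is non-decreasing, the supremum is at most $p+\sum_{i=0}^{i^*}M_i$.
\end{proof}

\begin{lemma}\label{lem:smooth}
There is an absolute $a\in(0,1/4]$ with the following property. Let $f_1,\dots,f_d$ be bounded, mean-zero and orthogonal in $L^2[0,1]$, and put $w_j=1+m\int f_j^2$ and $w=\max_jw_j$. Suppose that
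\[
\sum_jw_j\le ar\qquad\text{and}\qquad4\max(d,w)\log r\le ar.
\]
For $\bP\in\mathcal P_{m,r}$ let $Y=(\sum_if_j(P_i))_{j\le d}$, and let $G$ be an independent standard normal vector. Then the total variation distance between $Y+G$ and $Y'+G$ is at most $C/r$.
\end{lemma}

\begin{proof}
We first show that, if $a$ is small enough and $f$ is real with $m\int f^2\le4ar$, then
\begin{equation}\label{eq:cf}
\big|\E e^{\mathrm i\sum_if(P_i)}-\E e^{\mathrm i\sum_if(P_i')}\big|\le Ce^{-r}.
\end{equation}
Reduce $f$ modulo $2\pi$ to $[-\pi,\pi]$, and then center it. Neither step changes the left side or increases $\int f^2$, and now $|f|\le2\pi$. Let $S=\sum_if(P_i)$, let $\lambda=e^2$, and let $k\in\{r-1,r\}$ be even. By Taylor's formula the left side is at most
\[
2\E (S')^k/k!\le2\lambda^{-k}\E\cosh(\lambda S')\le2e^{-2k}\exp(4ar\lambda^2e^{2\pi\lambda}).
\]
This proves \eqref{eq:cf}.

Let $g(\xi)$ be proportional to $e^{-|\xi|^2}$ on $\mathbb R^d$, with $\|g\|_2=1$. Then $g^2$ is the $N(0,I/4)$ density. If $\hat g$ is the unitary Fourier transform, $|\hat g|^2$ is the density of $G$. Put $\mathcal E=\{\xi:\sum_jw_j\xi_j^2\le ar\}$. Since $\E e^{\theta G_1^2}\le e^{2\theta}$ for $0\le\theta\le1/4$,
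\[
\int_{\mathcal E^c}g^2\le e^{-ar/w}\,\E\exp\Big(\sum_j\frac{w_jG_j^2}{4w}\Big)\le e^{-ar/(2w)}\le r^{-2}.
\]
Let $g_1=g1_{\mathcal E}/\|g1_{\mathcal E}\|_2$, and let $V$ be an independent vector with density $|\hat g_1|^2$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $V$ and $G$ are within total variation distance $\|g-g_1\|_2\le2/r$.

The characteristic function of $V$ is supported in $2\mathcal E\subseteq[-\sqrt r,\sqrt r]^d$. For $\xi\in2\mathcal E$, the bound \eqref{eq:cf} applies to $f=\sum_j\xi_jf_j$. By Fourier inversion, the densities of $Y+V$ and $Y'+V$ differ by at most $Ce^{-r}(\sqrt r/\pi)^d$ at every point. Integrating over $[-r,r]^d$ gives at most $Ce^{-r}r^{3d/2}\le Ce^{-r/2}$. Finally, $Y+G$ and $Y'+G$ leave this cube with probability at most $\sum_jw_j/r^2\le1/r$, so $Y+V$ and $Y'+V$ leave it with probability at most $3/r$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:coupling}}

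Put $L=\log r$ and $D=\log m$. Since $D\ge L$, taking $c_0$ small forces $r$ to be as large as we wish. Let $q$ be a power of two with $c_1r/(DL)\le q<2c_1r/(DL)$, where $c_1$ is a small absolute constant. We choose $c_0$ last, so we may assume $2\le q\le r$.

\textbf{Step 1: a grid.} Let $J=\lceil2\log_2m\rceil$. We call the intervals $[2^{-j-1},2^{-j}]$, $1\le j<J$, and their reflections about $1/2$ the \emph{shells}. Divide each shell into $q$ equal cells. The grid consists of $0$, $1$ and the endpoints of the cells, and it has $d\le2Jq$ interior points.

Each interior grid point $g$ is the midpoint of a unique dyadic interval $I_g$, whose endpoints are again grid points. Let $h_g$ equal $1$ on the left half of $I_g$, $-1$ on the right half and $0$ elsewhere. Let $\Lambda_g$ be the tent function of height one on $I_g$. Almost surely, at all grid points $t$,
\begin{equation}\label{eq:schauder}
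\tN(t)=\sum_g\Lambda_g(t)\cdot\frac12\sum_ih_g(P_i).
\end{equation}

Put $u(t)=\sqrt{ms(t)/q}$ and $f_g=h_g/(2u(g))$. These functions are orthogonal, and
\[
m\int f_g^2=\frac{q|I_g|}{4s(g)}\le\frac q2.
\]
Inside a shell there are $\log_2q$ generations of intervals $I_g$, and each contributes at most one to $\sum_g|I_g|/s(g)$. The remaining intervals have $0$ or $1$ as an endpoint. There are at most $2J$ of them, and each contributes two. Hence $\sum_gw_g\le CDqL$ and $\max(d,w)\le CDq$, so Lemma \ref{lem:smooth} applies when $c_1$ is small.

\textbf{Step 2: comparing the counts.} By Lemma \ref{lem:smooth}, we can couple $(\bP,G)$ with $(\bP',G')$, where $G'$ is also standard normal, so that $Y+G=Y'+G'$ with probability at least $1-C/r$. On this event, \eqref{eq:schauder} gives at every grid point
\[
N(t)-N'(t)=\sum_gu(g)\Lambda_g(t)(G_g'-G_g).
\]
We claim that $\sum_gu(g)^2\Lambda_g(t)^2\le CLu(t)^2$. By symmetry, let $t\le1/2$. At most $\log_2q$ intervals inside shells contribute, each at most $2u(t)^2$. The intervals $[0,2^{-i}]$ with $2^{-i}>t$ contribute at most $(m/q)\sum_i2^{i+1}t^2\le4u(t)^2$. This proves the claim.

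Now use a Gaussian union bound over the $d\le r$ grid points. Also apply Lemma \ref{lem:max} to each cell and to both samples, with an even $p\in[2L,4L]$. The cell containing $t$ has expected count at most $u(t)^2$. We obtain an absolute $C_1\ge1$ such that, with probability at least $1-C/r$,
\begin{align}
|N(t)-N'(t)|&\le C_1Lu(t)&&\text{at all grid points},\label{eq:grid}\\
|N(t)-N'(t)|&\le C_1L(u(t)+1)&&\text{throughout the shells}.\label{eq:all}
\end{align}

\textbf{Step 3: from counts to order statistics.} Let $B=C_2L^2$, with $C_2$ a large absolute constant, and let $\eta_0=B/\sqrt{qm}$. Then $B/m\le\eta_0\le1$, and $\eta_0\le\eta$ for a suitable $C$. For $t=\sin^2\theta$ with $\theta\in[0,\pi/2]$, put $T(t)=\sin^2(\min(\theta+\eta_0,\pi/2))$. It is enough to prove that
\begin{equation}\label{eq:dom}
N(t)\le N'(T(t))\qquad\text{for all }t,
\end{equation}
since taking $t=P_{(i)}$ gives $P'_{(i)}\le T(P_{(i)})$. This is trivial if $T(t)=1$. Otherwise,
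\[
T(t)-t=\int_\theta^{\theta+\eta_0}\sin2v\,dv=\sin\eta_0\,\sin(2\theta+\eta_0).
\]
By concavity the integral is at least $\eta_0\sqrt{t(1-t)}$, and the product is at least $\sin^2\eta_0$. Therefore
\begin{equation}\label{eq:window}
T(t)-t\ge\max\big(Bu(t)/(2m),\,m^{-2}\big).
\end{equation}
Put $u_0=1/(4C_1L)$. Outside the shells, $u(t)\le m^{-1/2}<u_0$. There are two cases.

\emph{Case 1: $u(t)<u_0$.} Let $g$ be the first grid point with $g\ge t$. In a shell, $g-t\le u(t)^2/m$, and outside the shells, $g-t\le m^{-2}$. Thus $g\le T(t)$ by \eqref{eq:window}. Moreover $u(g)\le\sqrt2u_0$, so by \eqref{eq:grid} the integers $N(g)$ and $N'(g)$ are equal. Hence $N(t)\le N(g)=N'(g)\le N'(T(t))$.

\emph{Case 2: $U\le u(t)<2U$, where $U=2^iu_0$ and $i\ge0$.} Let $\delta=BU/(4m)$. By \eqref{eq:window}, the first interval $(j\delta,(j+1)\delta]$ with $j\delta\ge t$ lies in $(t,T(t)]$. For a given $U$, at most $C(Ur+1)$ such intervals occur. Each holds fewer than $BU/8$ points of $\bP'$ with probability at most $e^{-BU/32}$. As $BU=2^iC_2L/(4C_1)$, these probabilities sum to at most $1/r$, over all intervals and all $i$, when $C_2$ is large. Outside this exceptional event,
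\[
N'(T(t))-N'(t)\ge Bu(t)/16\ge C_1L(1+4C_1L)u(t)\ge C_1L(u(t)+1),
\]
again for large $C_2$. Together with \eqref{eq:all}, this proves \eqref{eq:dom}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

If $r\ge m$, the $p$-values are independent. If $\log m\,(\log r)^{5/2}>c_0\sqrt r$, the claim is trivial for large $C$. We may thus apply Lemma \ref{lem:coupling}, and by decreasing $c_0$ we may assume $1/m\le\eta\le1$.

The angles $\theta_i=\arcsin\sqrt{P_i'}$ have density $\sin2\theta$. Put $P_i''=\sin^2(\max(\theta_i-\eta,0))$. With probability at least $1-C/r$ we have $P''_{(i)}\le P_{(i)}$ for all $i$, so $\E\phi(\bP)\le\E\phi(\bP'')+C/r$. The Hellinger affinity between $P_1'$ and $P_1''$ is
\begin{align*}
A&=\int_0^{\pi/2-\eta}\sqrt{\sin2\theta\,\sin(2\theta+2\eta)}\,d\theta=\frac12\int_\eta^{\pi-\eta}\sqrt{\sin^2v-\sin^2\eta}\,dv\\
&\ge\frac12\int_\eta^{\pi-\eta}\Big(\sin v-\frac{\sin^2\eta}{\sin v}\Big)dv=\cos\eta-\sin^2\eta\,\log\cot\frac\eta2\ \ge\ 1-C\eta^2\log m.
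\end{align*}
The total variation distance between $\bP'$ and $\bP''$ is therefore at most $\sqrt{1-A^{2m}}\le C\eta\sqrt{m\log m}$. This bounds $\E\phi(\bP)-\E\phi(\bP')$ as claimed. For the other direction, apply this bound to the test $\boldsymbol p\mapsto1-\phi(\boldsymbol1-\boldsymbol p)$ and the vector $\boldsymbol1-\bP$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

A law on $\{-1,1\}^d$ makes the coordinates fair and $r$-wise independent exactly when all products of between $1$ and $r$ distinct coordinates have mean zero. By Carath\'eodory's theorem, for $d\ge100r$ there is such a law whose support $\mathcal C$ satisfies
\begin{equation}\label{eq:code}
|\mathcal C|\le\sum_{j=0}^r\binom dj\le(ed/r)^r\le e^{0.06d}.
\end{equation}

Let $J=\lfloor\frac12\log_2m\rfloor$, $q=\lceil100r/J\rceil$ and $d=qJ$. For $1\le j\le J$, divide $(2^{-j-1},2^{-j}]$ into $q$ equal cells, and give each such cell $I=(a_I,b_I]$ the weight $\omega_I=(m2^{-j})^{-1/2}$. Define
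\[
c_I=\tN\Big(\frac{a_I+b_I}2\Big)-\frac{\tN(a_I)+\tN(b_I)}2.
\]
This is half the difference between the counts in the left and right halves of $I$.

\textbf{The $p$-values.} Draw $\bP'$, and let $\sigma_I$ be the sign of $c_I'$, with $\sigma_I=1$ if $c'_I=0$. Independently draw $\varepsilon\in\mathcal C$, with coordinates indexed by the cells. Obtain $\bP$ by reflecting the points in $I$ about its midpoint whenever $\varepsilon_I\sigma_I=-1$.

Given $\bP'$, any $r$ of the new $p$-values depend on at most $r$ of the signs $\varepsilon_I\sigma_I$, and these are independent and fair. The joint law of these $p$-values is thus the same as if all cells were reflected according to independent fair coins. Such reflections preserve the law of $\bP'$. Hence $\bP\in\mathcal P_{m,r}$. Moreover, $\bP$ is exchangeable, and $\varepsilon_Ic_I\ge0$ for every $I$ almost surely.

\textbf{The test.} Let $Q=A+H-R$, where
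\[
A=\sum_I\omega_I\big(\tN(a_I)+\tN(b_I)\big),\qquad H=\sum_I\omega_Ic_I,\qquad R=\min_{\tau\in\mathcal C}\sum_I\omega_I\max(-\tau_Ic_I,0).
\]
For $\tau_I=\pm1$, the function $\chi(x)=x-\max(-\tau_Ix,0)$ has slopes in $[0,2]$. Thus $\tN(a_I)+\tN(b_I)+\chi(c_I)$ is non-decreasing in each of the three values of $N$ that it involves. The statistic $Q$ is a maximum of positive combinations of such terms. Rejecting for large $Q$ is therefore a monotone symmetric test.

\textbf{The three terms.} The term $A$ is almost surely unchanged by the reflections. It equals $\sum_i(f(P_i')-\int f)$, where
\[
f(x)=\sum_I\omega_I\big(1\{x\le a_I\}+1\{x\le b_I\}\big).
\]
On $(2^{-j-1},2^{-j}]$, $1\le j\le J$, we have $f\le Cq\sqrt{2^j/m}$, with a lower bound of the same order if $j\ge2$. Also $f\le Cq\sqrt{2^J/m}$ everywhere, and $f=0$ above $1/2$. It follows that $m\int f^2$ is of order $q^2J$, while $m(\int f)^2\le Cq^2$. For large $m$, the standard deviation $\sigma$ of $A$ is thus of order $q\sqrt J$. By the Berry--Esseen theorem, the CDF of $A/\sigma$ is within $C\|f\|_\infty/\sigma\le Cm^{-1/4}$ of the standard normal CDF.

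Put $\Delta=d/(4800\sqrt q)$. Under both laws, $H$ has mean zero and variance $\sum_I\omega_I^2m|I|/4=J/8$. Hence $\PP(|H|>\Delta)$ and $\PP(|H'|>\Delta)$ are at most $C/d$.

By construction, $R=0$. To bound $R'$, condition on the cell counts $n_I$, which makes the $c_I'$ independent and symmetric. Their signs, with ties broken by fair coins, are uniform. By Hoeffding's inequality and \eqref{eq:code}, these signs differ from every $\tau\in\mathcal C$ in at least $d/4$ places, except with probability $e^{0.06d-d/8}$.

Since $m|I|\ge cm^{1/4}$, all counts satisfy $n_I\ge m|I|/2$, except with probability $de^{-cm^{1/4}}$. Given such counts and for large $m$, each event $|c_I'|<\sqrt{n_I}/100$ has probability at most $1/16$. At most $d/8$ of them occur, except with probability $e^{-d/128}$. In every other cell, $\omega_I|c_I'|\ge1/(200\sqrt q)$. Altogether,
\[
R'\ge\frac d8\cdot\frac1{200\sqrt q}=3\Delta
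\]
with probability at least $1-C/d-Cm^{-1/4}$.

\textbf{The two sizes.} Let $\phi=1\{Q>\sigma y-2\Delta\}$ and $b=\Delta/\sigma$. The estimates above give, with $\delta=C/d+Cm^{-1/4}$,
\[
\E\phi(\bP')\le\bar\Phi(y)+\delta,\qquad\E\phi(\bP)\ge\bar\Phi(y-b)-\delta.
\]
Here $b$ is of order $\sqrt{J/q}=J/\sqrt d$, so $b\ge c\min(\sqrt J,J/\sqrt r)$. Since $J\le d\le100m^{1/4}+J$, we have $\delta/\min(b,1)\to0$ uniformly in $r$. Choose $y$ with $\bar\Phi(y)=\alpha-\delta$. Then $y$ stays bounded, and both inequalities of the theorem follow. If $r=o(\log^2m)$, then $b\to\infty$, so $\E\phi(\bP)\to1$. \qed

\subsection{Proof of Theorem \ref{thm:tmti}(i)}

From now on, $\ell=\log\log m$ and $z=\bar\Phi^{-1}(x_m)$. By \eqref{eq:limit},
\begin{equation}\label{eq:z}
x_m\sim\frac{-\log(1-\alpha)}{2\ell\log m},\qquad z^2\sim2\ell.
\end{equation}
The Berry--Esseen theorem gives the deterministic bound
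\begin{equation}\label{eq:BE}
|B_t(N(t))-\bar\Phi(W(t))|\le C/\sqrt{ms(t)}.
\end{equation}

We may take $r=\lfloor(1-\epsilon)\ell\rfloor$. Put $k=\lceil r/2\rceil$ and $h=\sqrt{2(1+\epsilon^2/8)\ell}$, so that $h>2\sqrt k$ for large $m$.

\textbf{Step 1: normal moments and a heavy atom.} Let $H_j$ be the orthonormal polynomials of the standard normal law. Their Jacobi matrix of size $k+1$ has zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt k$. Its norm is less than $h$, so $H_j(h)>0$ for $j\le k+1$. Replace its last diagonal entry by $\sqrt{k+1}H_{k+1}(h)/H_k(h)$, which lies in $(0,h]$ by the three-term recurrence.

Let $\nu_0$ be the spectral measure of the new matrix at the first basis vector; this is the Gauss--Radau rule. It is supported in $[-2h,2h]$. It has the normal moments up to order $2k$, because the changed entry does not enter them. The vector $(H_j(h))_{j\le k}$ is an eigenvector with eigenvalue $h$, so $\nu_0$ has mass $\lambda=1/\sum_{j\le k}H_j(h)^2$ at $h$. By Mehler's formula, for $0<\rho<1$,
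\[
1/\lambda\le\rho^{-k}\sum_{j\ge0}\rho^jH_j(h)^2=\frac{\rho^{-k}}{\sqrt{1-\rho^2}}\exp\Big(\frac{\rho h^2}{1+\rho}\Big).
\]
Take $\rho=e^{-\epsilon}$, for which $\rho/(1+\rho)\le1/2-\epsilon/4+\epsilon^3/48$. This gives $\log(1/\lambda)\le(1-\epsilon^2/4)\ell+O(1)$. Hence $\lambda\log m\to\infty$.

\textbf{Step 2: binomial moments.} Fix $\vartheta\in(0,1)$ and let $n\ge c\sqrt m$. Let $\beta$ be the standardized $\operatorname{Bin}(n,\vartheta)$ law, which lives on a lattice of spacing $O(m^{-1/4})$. Round the atoms of $\nu_0$ upwards to this lattice to obtain $\nu_1$. For large $m$, they lie in the support of $\beta$.

Up to order $r$, the moments of $\nu_1$ and of $\beta$ differ from the normal moments by at most $m^{-1/4}e^{O(r\log r)}$. For $\nu_1$ this follows from the bound on the support. For $\beta$ it follows by writing moments in terms of cumulants, as the cumulant of order $j\ge3$ is at most $j^{O(j)}n^{-1/2}$ in absolute value.

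To remove the discrepancy, let $\mu_0$ be uniform on the lattice points in $[0,1)$. Choose a multiple $\kappa\in[1,2)$ of the spacing, and let $\mu_i$ be the translate of $\mu_0$ by $i\kappa$, for $0\le i\le r$. These measures have disjoint supports, and $\beta\ge e^{-O(r^2)}\mu_i$ by Stirling's formula. The matrix $(\int x^jd\mu_i)_{0\le i,j\le r}$ has entries at most $(2r+1)^r$. Its determinant is the Vandermonde determinant of the points $i\kappa$, which is at least one. So its inverse has entries at most $m^{o(1)}$ in absolute value.

Consequently, some combination $\mu=\sum_i\gamma_i\mu_i$ with $|\gamma_i|\le m^{-1/4+o(1)}$ has the same moments of orders $0,\dots,r$ as $\beta-\nu_1$. For large $m$ we have $\beta+\mu\ge0$. Then $(\nu_1+\beta+\mu)/2$ is a probability law with the moments of $\beta$ up to order $r$. Undoing the standardization, we obtain a variable $S\in\{0,\dots,n\}$ with the first $r$ moments of $\operatorname{Bin}(n,\vartheta)$ and
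\begin{equation}\label{eq:atom}
\PP\big(S-n\vartheta\ge h\sqrt{n\vartheta(1-\vartheta)}\big)\ge\lambda/2.
\end{equation}
Choose a uniformly random subset of size $S$ from $n$ objects. Its membership indicators are $r$-wise independent with mean $\vartheta$, since any $j\le r$ objects are all chosen with probability $\E\binom Sj/\binom nj=\vartheta^j$.

\textbf{Step 3: the $p$-values.} Fix $b>0$ so small that $(1+\epsilon^2/8)(1-b)/(1+b)>1$. Consider the intervals $I_j=(b^{2j+2},b^{2j}]$ with $j\ge1$ and $b^{2j+2}\ge m^{-1/2}$. Their number $J$ is of order $\log m$. The part of $I_j$ to the left of $t_j=b^{2j+1}$ has relative length $\vartheta=b/(1+b)$.

Draw $\bP'$, and let $n_j$ be the number of its points in $I_j$. Independently for each $j$ with $n_j\ge m|I_j|/2$, choose a subset of these points as in Step 2, of size $S_j$. Redraw the chosen points uniformly in the left part of $I_j$, and the others uniformly in the right part. Given which indices fall in which interval, any $r$ points have the same joint law as under independence. The resulting $\bP$ is therefore in $\mathcal P_{m,r}$, and it is exchangeable.

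We have $\tN(t_j)=E_j+S_j-n_j\vartheta$, where $E_j$ is the conditional mean of $\tN'(t_j)$ given the values of $N'$ at the endpoints of $I_j$. In particular $\E E_j^2\le mt_j$. Call $j$ \emph{good} if
\[
|E_j|\le\ell^{1/4}\sqrt{mt_j}\qquad\text{and}\qquad n_j\ge(1-1/\ell)m|I_j|.
\]
By the inequalities of Chebyshev and Markov, at least $J/2$ indices are good with probability tending to one. Since $\lambda J\to\infty$, the event in \eqref{eq:atom} then occurs for some good $j$ with probability tending to one. As $m|I_j|\vartheta(1-\vartheta)=mt_j(1-b)/(1+b)$, this index has $W(t_j)\ge(1+c)\sqrt{2\ell}$. By \eqref{eq:Z}, \eqref{eq:z} and \eqref{eq:BE}, it follows that $Z\le x_m$. \qed

\subsection{Proof of Theorem \ref{thm:tmti}(ii)}

Clearly $\alpha_{m,r}\ge\alpha$. Take any sequence $\bP\in\mathcal P_{m,r}$. By decreasing $r$, we may assume $r\le\ell^{3/2}$, still with $r/\ell\to\infty$. Note that $e^{-cr}$ is eventually smaller than any fixed power of $1/\log m$. We shall compare the time that $W$ spends near $z$ with the same quantity for a Gaussian process.

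Index $W$ by $v=\log(t/(1-t))$, so that its covariance is $e^{-|v-v'|/2}$. Let $G$ be the centered Gaussian Markov process with this covariance. Cover $\{|v|\le\log m-\ell^2\}$ by $M=\lceil2z^2(\log m-\ell^2)\rceil$ adjacent cells of length $z^{-2}$, and call their union the \emph{central range}. Inside it $ms(t)\ge e^{\ell^2}/6$, and outside it $ms(t)\le e^{\ell^2}$. By \eqref{eq:z},
\begin{equation}\label{eq:M}
Mz^{-1}e^{-z^2/2}=O(1).
\end{equation}
Form a grid by halving each cell $n$ times, where $z^6\le2^n<2z^6$. The grid has $e^{\ell+o(\ell)}$ points. At these points, put $X(v)=z(W(v)-z)$ and $X^G(v)=z(G(v)-z)$.

\textbf{Step 1: the ends do not cause rejection.} We first show that, with probability tending to one, $|W|\le\ell^{1/4}$ outside the central range. The set where $1\le ms(t)\le e^{\ell^2}$ is covered by $O(\ell^2)$ dyadic ranges of $s(t)$. On each of them, the bound fails with probability $O(\ell^{-10/4})$, by Lemma \ref{lem:max} with $p=10$. Where $\ell^{-1/4}\le ms(t)\le1$, the same lemma gives $\sup|W|=O_{\PP}(\ell^{1/8})$. Finally, with probability at least $1-2\ell^{-1/4}$, no $p$-value has $ms(P_i)\le\ell^{-1/4}$, and then $|W|\le1$ on the remaining set.

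Suppose that $|W(t)|\le\ell^{1/4}$. If $ms(t)\ge\sqrt{\log m}$, then \eqref{eq:BE} gives $B_t(N(t))>x_m$ for large $m$. Otherwise, $i=N(t)$ satisfies $\min(i,m-i)\le2\sqrt{\log m}$. Use Stirling's formula, and bound the Kullback--Leibler divergence by the $\chi^2$ divergence. For large $m$, this yields
\[
B_t(i)\ge\binom mit^i(1-t)^{m-i}\ge\frac{c\,e^{-W(t)^2}}{\sqrt{1+\min(i,m-i)}}>x_m.
\]

\textbf{Step 2: rejection forces a visit to $z$.} Let $\Omega$ be the event that $|W|\le\sqrt r$ at all grid points. Lemma \ref{lem:max}, with $p$ a small multiple of $r$, gives $\PP(\Omega^c)\le e^{-cr}$.

Neighbouring grid points are $O(z^{-8}s(t))$ apart on the $t$ scale. Apply Lemma \ref{lem:max} between them, with an even $p\in[3\ell,4\ell]$, and use $\Omega$ to control the change of the denominator of $W$. With probability tending to one, $W$ oscillates by $O(z^{-3})$ between every two neighbours. Also, $W\le z/2$ at the first grid point with probability tending to one.

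Assume these events and that of Step 1. If the test rejects, then \eqref{eq:BE} shows that $W\ge z-z^{-3}$ somewhere in the central range. So there is a first grid point with $W\ge z-z^{-2}$, and at that point $W\le z$. Hence
\begin{equation}\label{eq:visit}
\PP(Z\le x_m)\le\PP\big(|X(v)|\le1/z\text{ for some grid point }v\big)+o(1).
\end{equation}

\textbf{Step 3: comparison with the Gaussian process.} Fix $p$, take grid points $v_1\le\dots\le v_p$, and write $X=(X(v_j))_{j\le p}$, and likewise $X^G$. Call $H:\mathbb R^p\to\mathbb R$ \emph{band-limited} if $H(u)=\int e^{\mathrm i\langle\xi,u\rangle}d\mu(\xi)$, where the support and total variation of the complex measure $\mu$ are bounded independently of $m$. We claim that, for such $H$,
\begin{equation}\label{eq:compare}
\E\big[1_\Omega\, e^{\langle a,X\rangle}H(X)\big]=\E\big[e^{\langle a,X^G\rangle}H(X^G)\big]+O(e^{-cr}),
\end{equation}
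uniformly in the grid points and in $a\in[0,1]^p$.

Put $\zeta=a+\mathrm i\xi$ and $V=z\sum_j\zeta_jW(v_j)$. Since $|\exp(-z^2\sum_j\zeta_j)|\le1$, it suffices to compare $\E1_\Omega e^V$ with its Gaussian counterpart. Under independence, $V'$ is a sum of independent centered terms, each of modulus $O(ze^{-\ell^2/2})$, with total variance $O(z^2)$. Therefore $\|e^{|V'|}\|_2\le e^{O(z^2)}=e^{o(r)}$. Expanding the generating function of each term also gives
\[
\E e^{V'}=\exp\big(\tfrac12\E(V')^2+O(z^3e^{-\ell^2/2})\big),
\]
which is within $O(e^{-r})$ of the Gaussian value.

Let $T$ be the Taylor polynomial of $\exp$ of degree $\lfloor r/2\rfloor$. Then $\E T(V)=\E T(V')$ and $\|T(V)\|_2=\|T(V')\|_2\le e^{o(r)}$. On $\Omega$ we have $|V|=O(z\sqrt r)=o(r)$, so $|e^V-T(V)|\le e^{-r}$. The Cauchy--Schwarz inequality on $\Omega^c$ now gives $\E1_\Omega e^V=\E T(V')+O(e^{-cr})$. The same argument for $\bP'$, together with the bound on $\|e^{|V'|}\|_2$, gives $\E e^{V'}=\E T(V')+O(e^{-cr})$. This proves \eqref{eq:compare}.

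\textbf{Step 4: moments of the sojourn time.} Fix $\epsilon\in(0,1)$, let $\psi(u)=\max(1-|u|/\epsilon,0)$, and put
\[
S=2^{-n}\sum_{v\text{ in the grid}}\psi(X(v)).
\]
Define $S^G$ in the same way from $X^G$. We show that, for each fixed $p$,
\begin{equation}\label{eq:moments}
\E S^p-\E(S^G)^p\to0\qquad\text{and}\qquad\E(S^G)^p\le p!\,C^p,
\end{equation}
with $C$ independent of $p$.

For $v_1\le\dots\le v_p$, let $G_j=G(v_j)$ and $\rho_j=e^{-(v_{j+1}-v_j)/2}$, with $\rho_0=\rho_p=0$. Put
\[
a_j=\frac1{1+\rho_{j-1}}-\frac{\rho_j}{1+\rho_j}\in[0,1],\qquad\text{so that}\qquad\sum_ja_jG_j=G_1+\sum_{j=1}^{p-1}\frac{G_{j+1}-\rho_jG_j}{1+\rho_j}.
\]
By induction on $j$, this sum has covariance one with every $G_j$. Its variance is therefore $\sum_ja_j=1+\sum_{j=1}^{p-1}(1-\rho_j)/(1+\rho_j)$.

Let $K(u)=\sinc^2u+\sinc^2(u+1)$, where $\sinc u=\sin(u)/u$, and let $\mathbf K(u)=\prod_jK(u_j)$. These functions are positive, bounded, integrable and band-limited. Exponential tilting shifts each $G_j$ by $z$, so
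\[
w(v_1,\dots,v_p):=\E\big[e^{\langle a,X^G\rangle}\mathbf K(X^G)\big]=e^{-z^2\sum_ja_j/2}\,\E\prod_jK(zG_j).
\]
Bound each factor in turn by the Markov property, using either $\sup K$ or $\int K$. This gives
\[
w\le C^p\,\frac{e^{-z^2/2}}z\prod_{j=1}^{p-1}g(v_{j+1}-v_j),\qquad g(v)=\min\Big(1,\frac1{z\sqrt{1-e^{-v}}}\Big)e^{-z^2\tanh(v/4)/2}.
\]
For $v\le4\log z$ we have $g(v)\le e^{-cz^2\min(v,1)}$, and for larger $v$ we have $g(v)\le Cz^{-1}e^{-z^2/2}$. By \eqref{eq:M}, the sum of $2^{-n}g(v)$ over all grid distances $v\ge0$ is bounded. Hence
\begin{equation}\label{eq:wsum}
2^{-np}\sum_{v_1\le\dots\le v_p}w(v_1,\dots,v_p)\le C^p.
\end{equation}

The function $H(u)=e^{-\langle a,u\rangle}\prod_j\psi(u_j)$ satisfies $H\le C^p\mathbf K$, so \eqref{eq:wsum} gives the second part of \eqref{eq:moments}. For the first part, fix $\delta>0$. As $a$ ranges over $[0,1]^p$, the functions $H/\mathbf K$ are equicontinuous and supported in $[-1,1]^p$. Convolve $H/\mathbf K$ with a sufficiently concentrated product of Fej\'er kernels, and multiply the result by $\mathbf K$. This gives a band-limited $\tilde H$ with $|H-\tilde H|\le\delta\mathbf K$, with bounds that are uniform in $a$. Applying \eqref{eq:compare} to $\tilde H$ and to $\mathbf K$, we obtain
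\[
\Big|\E\prod_j\psi(X(v_j))-\E\prod_j\psi(X^G(v_j))\Big|\le2\delta w+O(e^{-cr}).
\]
Sum over all $p$-tuples, use \eqref{eq:wsum}, and let $m\to\infty$ and then $\delta\to0$. This proves \eqref{eq:moments}.

The statement \eqref{eq:moments} also holds for $S'$. Along any subsequence, $S$ and $S'$ therefore have limit laws along a further subsequence. These laws have the same moments, which are at most $p!\,C^p$, so they coincide. By the portmanteau theorem, for every $\eta>0$,
\begin{equation}\label{eq:sojourn}
\limsup\PP(S\ge\eta)\le\limsup\PP(S'>0)\le1-(1-\alpha)^{\exp(\epsilon)}.
\end{equation}
For the last inequality, $S'>0$ implies $W'>z-\epsilon/z$ at some grid point. Then $Z'\le(e^\epsilon+o(1))x_m$ by \eqref{eq:BE}, and \eqref{eq:limit} applies.

\textbf{Step 5: visits are not too short.} For $0\le i\le n$, call $(v,v')$ a pair of level $i$ if it consists of the endpoints of one of the $M2^i$ intervals obtained by halving the cells $i$ times. Define
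\[
\Gamma=\sum_{i=0}^n2^{i/2}\sum_{(v,v')\text{ of level }i}\big(\psi(X(v))-\psi(X(v'))\big)^4.
\]
The band-limited function $b(u)=(1-\sinc u)^2$ lies between two positive multiples of $\min(1,u^4)$. Hence
\[
(\psi(u)-\psi(u'))^4\le C\,b(u-u')\big(e^uK(u)+e^{u'}K(u')\big).
\]
Consider a pair of level $i$. Its correlation $\rho$ satisfies $1-\rho\le2^{-i}z^{-2}/2$. By \eqref{eq:compare} with $a=(1,0)$ and exponential tilting, the expectation on $\Omega$ of $b(X(v)-X(v'))e^{X(v)}K(X(v))$ equals
\[
e^{-z^2/2}\,\E\Big[K(zU_1)\,b\big((1-\rho)z(z+U_1)-z\sqrt{1-\rho^2}\,U_2\big)\Big]+O(e^{-cr}),
\]
where $U_1,U_2$ are independent standard normal variables. The argument of $b$ is at most $2^{-i/2}(1+|U_1|+|U_2|)$ in absolute value, and $K$ is integrable. So the main term is at most $C4^{-i}z^{-1}e^{-z^2/2}$. The term with $v$ and $v'$ exchanged is the same, and $\Omega^c$ contributes $O(e^{-cr})$. By \eqref{eq:M},
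\[
\E\Gamma\le C\sum_i2^{i/2}\,2^i\,4^{-i}+o(1)\le C.
\]

Fix $A>0$, and choose $i_0$ with $\sum_{i\ge i_0}A^{1/4}2^{-i/8}\le1/8$. Suppose that $\Gamma\le A$ and that $|X(v)|\le1/z$ at some grid point $v$. For large $m$ we have $\psi(X(v))\ge1/2$ and $n\ge i_0$. Every increment of $\psi(X)$ over a pair of level $i$ is at most $A^{1/4}2^{-i/8}$ in absolute value. On an interval of level $i_0$ containing $v$, all grid values of $\psi(X)$ are therefore within $1/8$ of the value at the left endpoint. They are all at least $1/4$, and so $S\ge2^{-i_0}/4$.

Combining this with \eqref{eq:visit}, \eqref{eq:sojourn} and Markov's inequality for $\Gamma$, we get
\[
\limsup\PP(Z\le x_m)\le C/A+1-(1-\alpha)^{\exp(\epsilon)}.
\]
Let $A\to\infty$ and then $\epsilon\to0$. \qed

\subsection{Proof of Corollary \ref{cor:ctp}}

An error requires the local test of the set of all $m_0\le m$ true hypotheses to reject. If $m_0\le r$, their $p$-values are independent, and this has probability at most $\alpha$. Otherwise, apply Theorem \ref{thm:upper} and Remark \ref{rem:valid} to these $m_0$ $p$-values. For the second claim, along any subsequence with $m_0>r$ we have $m_0\to\infty$ and $r/\log\log m_0\to\infty$, so Theorem \ref{thm:tmti}(ii) applies. \qed

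\begin{thebibliography}{99}
\bibitem[Benjamini et~al.(2012)]{BGP} I.~Benjamini, O.~Gurel-Gurevich and R.~Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.
\bibitem[Berk and Jones(1979)]{BJ} R.~H. Berk and D.~H. Jones. Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \emph{Z. Wahrsch. Verw. Gebiete}, 47:47--59, 1979.
\bibitem[Berman(1982)]{Berman} S.~M. Berman. Sojourns and extremes of stationary processes. \emph{Ann. Probab.}, 10:1--46, 1982.
\bibitem[Chen et~al.(2023)]{CLTW} Y.~Chen, P.~Liu, K.~S. Tan and R.~Wang. Trade-off between validity and efficiency of merging $p$-values under arbitrary dependence. \emph{Statist. Sinica}, 33, 2023.
\bibitem[Diakonikolas et~al.(2010a)]{DGJSV} I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~A. Servedio and E.~Viola. Bounded independence fools halfspaces. \emph{SIAM J. Comput.}, 39:3441--3462, 2010.
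\bibitem[Diakonikolas et~al.(2010b)]{DKN} I.~Diakonikolas, D.~M. Kane and J.~Nelson. Bounded independence fools degree-2 threshold functions. In \emph{Proc. 51st FOCS}, 2010.
\bibitem[Goeman and Solari(2011)]{GS} J.~J. Goeman and A.~Solari. Multiple testing for exploratory research. \emph{Statist. Sci.}, 26:584--597, 2011.
\bibitem[Gontscharuk and Finner(2017)]{GF} V.~Gontscharuk and H.~Finner. Asymptotics of goodness-of-fit tests based on minimum $p$-value statistics. \emph{Comm. Statist. Theory Methods}, 46, 2017.
\bibitem[Gopalan et~al.(2018)]{GKM} P.~Gopalan, D.~M. Kane and R.~Meka. Pseudorandomness via the discrete Fourier transform. \emph{SIAM J. Comput.}, 47, 2018.
\bibitem[Gui et~al.(2023)]{GJW} L.~Gui, Y.~Jiang and J.~Wang. Aggregating dependent signals with heavy-tailed combination tests. arXiv:2310.20460, 2023.
\bibitem[Hall and Jin(2008)]{HJ} P.~Hall and J.~Jin. Properties of higher criticism under strong dependence. \emph{Ann. Statist.}, 36:381--402, 2008.
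\bibitem[Koller and Megiddo(1994)]{KM} D.~Koller and N.~Megiddo. Constructing small sample spaces satisfying given constraints. \emph{SIAM J. Discrete Math.}, 7:260--274, 1994.
\bibitem[Marcus et~al.(1976)]{MPG} R.~Marcus, E.~Peritz and K.~R. Gabriel. On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika}, 63:655--660, 1976.
\bibitem[Mogensen and Markussen(2021)]{MM} P.~B. Mogensen and B.~Markussen. Too Many, Too Improbable: testing joint hypotheses and closed testing shortcuts. arXiv:2108.04731, 2021.
\bibitem[Moscovich et~al.(2016)]{MNS} A.~Moscovich, B.~Nadler and C.~Spiegelman. On the exact Berk--Jones statistics and their $p$-value calculation. \emph{Electron. J. Stat.}, 10:2329--2354, 2016.
\bibitem[Peled et~al.(2011)]{PYY} R.~Peled, A.~Yadin and A.~Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures Algorithms}, 38:502--525, 2011.
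\bibitem[Vovk and Wang(2020)]{VW} V.~Vovk and R.~Wang. Combining $p$-values via averaging. \emph{Biometrika}, 107:791--808, 2020.
\end{thebibliography}
\end{document}
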